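# Lipschitz quasidifferentiable functions on separable Banach spaces are maxima of equidifferentiable families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a locally Lipschitz function on an open subset of a separable Banach space. We construct a locally Lipschitz mapping $G$ into $C[0,1]$ with $f=\max G$. It is Gateaux differentiable exactly where $f$ is quasidifferentiable in the sense of Pshenichnyi, and strictly Gateaux differentiable exactly where the Clarke subdifferential of $f$ is strictly submonotone in the directional sense of Georgiev. This gives a converse to Pshenichnyi's theorem on maximum functions. It also extends Spingarn's characterization of lower-$C^1$ functions to separable spaces; that extension fails in a nonseparable Hilbert space. A Fréchet version is proved for spaces with separable dual and for superreflexive spaces. In finite dimensions we also represent the locally Lipschitz functions with submonotone subdifferential, and we show that this representation fails in $\ell_2$.

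## 0 Introduction

A locally Lipschitz function $f$ on an open subset $U$ of a Banach space $E$ is *quasidifferentiable* at $x$ (Pshenichnyi [13]) if the directional derivative $f'(x;h)$ exists for every $h$ and is convex in $h$. The standard examples are the maximum functions

$$f(x)=\max_{\alpha\in A}g(x,\alpha).\tag{0.1}$$

The family $g(\cdot,\alpha)$ is *equidifferentiable* at $x$ if its members are Gateaux differentiable at $x$ and, in each direction, their difference quotients converge uniformly in $\alpha$. The maximum of a locally equi-Lipschitz, equidifferentiable family is quasidifferentiable. Results of this kind go back to Danskin [3] and Pshenichnyi, and Georgiev ([9], Theorem 5.2) proved one for arbitrary index sets. The Fréchet form of the same hypothesis occurs in Zajíček's generalization [17] of a theorem of Ekeland and Lebourg [6].

Converses are known for smaller classes. Spingarn [15] proved that a locally Lipschitz function on $\mathbf R^n$ has a strictly submonotone subdifferential iff it is lower-$C^1$, that is, locally of the form (0.1) with $A$ compact and with $g$ and $\nabla_xg$ jointly continuous. Rockafellar [14] treated lower-$C^2$ functions. Daniilidis and Georgiev [2] connected Spingarn's class with the approximately convex functions of Ngai, Luc and Théra [11]. In infinite dimensions, Ngai and Penot [12] gave representation results for approximately convex functions, and Duda and Zajíček [5] represented semiconvex functions with an arbitrary modulus on superreflexive spaces.

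These results start from a condition that compares any two points near the given one. Quasidifferentiability has no such uniformity, as $x^2\sin(1/x)$ shows.

Three decreasing classes of locally Lipschitz functions appear in [9]: the quasidifferentiable functions, those with submonotone subdifferential, and those with strictly submonotone subdifferential. Suprema of equidifferentiable families supply members of these classes. In this article we ask whether they supply all of them. For the first two classes we know of no earlier answer, even in $\mathbf R^n$.

The main result is Theorem 4.2. *Every locally Lipschitz function on an open subset of a separable Banach space has a representation (0.1), with $A=[0,1]$ and a locally equi-Lipschitz family, which is equidifferentiable at every point where $f$ is quasidifferentiable. The same family is strictly equidifferentiable at every point where $\partial f$ is strictly submonotone.* Nothing is assumed about the other points or about the norm. Example 4.5 shows that the second assertion fails in a nonseparable Hilbert space.

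Theorem 4.4 is the Fréchet version, for spaces with separable dual and for superreflexive spaces. In those spaces it describes, locally, the functions to which Zajíček's theorem applies. In Section 5 we represent the middle class in finite dimensions and show that this representation fails in $\ell_2$.

In the classical construction, the function that touches $f$ from below at $a$ is an affine function with slope in $\partial f(a)$, minus a smooth correction. Such a family need not be equidifferentiable at a point $x$ of quasidifferentiability, because the slope at $a$ may be wrong at the scale $\|a-x\|$. We therefore choose a new slope at every scale. These slopes must stay almost constant over every range of scales on which $f$ is almost convex, however long the range is. The selection theorem of Section 2 provides such a choice, and Section 3 assembles the slopes into a minorant.

## 1 Preliminaries

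All spaces are real. We write $B$, $S$ and $B^*$ for the closed unit ball of $E$, its unit sphere and the closed unit ball of $E^*$, and $B[x;r]=x+rB$. The Clarke derivative and subdifferential are denoted by $f^0$ and $\partial f$. We use their basic properties from [1], in particular Lebourg's mean value theorem: $f(y)-f(z)=q(y-z)$ for some $q\in\partial f(w)$, with $w$ in the open segment $(y,z)$.

**Definition 1.1** ([9], [15]) *The mapping $\partial f$ is strictly submonotone at $x$ if for every $e\in S$ and $\epsilon>0$ there is $\delta>0$ such that*

$$(q_1-q_2)(x_1-x_2)\ge-\epsilon\|x_1-x_2\|$$

*whenever $x_i\in B[x;\delta]$, $q_i\in\partial f(x_i)$, $x_1\ne x_2$ and $\big\|\frac{x_1-x_2}{\|x_1-x_2\|}-e\big\|<\delta$. It is submonotone at $x$ if this is required only for $x_2=x$. It is strictly submonotone in norm at $x$ if one $\delta$ serves for all $e\in S$.*

**Definition 1.2** *A function $f$ is convex to first order at $x$ if there is a convex function $c$ on a ball about $x$ with $c(x)=f(x)$ and $f(y)-c(y)=o(\|y-x\|)$.*

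We treat two settings together.

**(G)** $E$ is separable, and $K\subset B$ is a compact, convex, symmetric set with dense linear span. Here $Q(f)$ is the set of points where $f$ is quasidifferentiable, and $Q_s(f)$ is the set of points where $\partial f$ is strictly submonotone.

**(F)** $E^*$ is separable or $E$ is superreflexive, and $K=B$. Here $Q(f)$ is the set of points where $f$ is convex to first order, and $Q_s(f)$ is the set of points where $\partial f$ is strictly submonotone in norm. After renorming we assume that the norm is $C^1$ off the origin, and uniformly smooth in the superreflexive case (see [4]).

Put $|p|_K=\sup_{v\in K}|p(v)|$. This is a $w^*$-lower semicontinuous norm on $E^*$. Closed balls of $E^*$ are complete for it, and on them $|\cdot|_K$-convergence implies $w^*$-convergence. For $k=0,1,\dots$ define the norm

$$N_k(h)=\inf\{\|h-tv\|+2^{-k}t:\ t\ge0,\ v\in K\}.$$

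In case (F), $N_k=2^{-k}\|\cdot\|$. In both cases

$$2^{-k}\|\cdot\|\le N_k\le\|\cdot\|,\qquad N_{k+1}\le N_k\le2N_{k+1},\qquad N_k\le2^{-k}\ \text{ on }K,$$

and for $p\in E^*$ and $M\ge0$,

$$|p|\le MN_k\ \text{ on }E\iff\|p\|\le M\ \text{ and }\ |p|_K\le M2^{-k}.\tag{1.1}$$

A locally Lipschitz mapping $G$ into a Banach space is *$K$-differentiable* at $x$ if there is a bounded linear operator $G'(x)$ such that

$$t^{-1}\big(G(y+tv)-G(y)\big)\to G'(x)v\quad\text{uniformly in }v\in K$$

for $y=x$ and $t\downarrow0$. It is *strictly* $K$-differentiable at $x$ if this holds as $y\to x$ and $t\downarrow0$. In case (G) these notions are Gateaux and strict Gateaux differentiability, since $G$ is locally Lipschitz and $K$ is compact with dense span. In case (F) they are Fréchet and strict Fréchet differentiability.

From now on a pointwise bounded, locally equi-Lipschitz family $(g_a)_{a\in I}$ is called *(strictly) equidifferentiable* at $x$ if the mapping $y\mapsto(g_a(y))_a\in\ell_\infty(I)$ is (strictly) $K$-differentiable at $x$. Sums, products and finite unions of families preserve both properties.

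**Lemma 1.3** *Let $(g_a)$ be a bounded, equi-Lipschitz family on $E$, and let $M>0$. Suppose that for every $\epsilon>0$ there are $\delta>0$ and $q_a\in MB^*$ such that*

$$|g_a(y+tv)-g_a(y)-tq_a(v)|\le\epsilon t\qquad(v\in K,\ 0\le t\le\delta)$$

*for all $a$ and for $y=x$ (resp. all $y\in B[x;\delta]$). Then the family is equidifferentiable (resp. strictly equidifferentiable) at $x$.*

**Proof.** The functionals corresponding to $\epsilon$ and $\epsilon'$ differ by at most $\epsilon+\epsilon'$ in $|\cdot|_K$. They therefore converge in $MB^*$ as $\epsilon\to0$, uniformly in $a$, and the limits form the derivative. ∎

The next proposition is the known direction; compare [9], Theorems 5.2 and 5.4.

**Proposition 1.4** *Let $G:U\to\ell_\infty(I)$ be locally Lipschitz and $f=\sup G$. If $G$ is $K$-differentiable at $x$, then $x\in Q(f)$. If $G$ is strictly $K$-differentiable at $x$, then $x\in Q_s(f)$.*

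**Proof.** The functional $\sup$ is convex and 1-Lipschitz. For the first assertion, compare $f$ with the convex function $y\mapsto\sup\big(G(x)+G'(x)(y-x)\big)$.

For the second, fix $e\in S$ and $\epsilon>0$, and let $L$ be a Lipschitz constant of $f$ near $x$. For $y$ near $x$ and small $t\ge0$, the function $t\mapsto f(y+te)$ differs by at most $\epsilon t$ from the convex function $t\mapsto\sup(G(y)+tG'(x)e)$. Hence

$$\frac{f(y+se)-f(y)}s\le\frac{f(y+te)-f(y)}t+2\epsilon\qquad(0<s\le t).$$

Passing to the upper limit, we get $f^0(z;e)\le t^{-1}(f(z+te)-f(z))+2\epsilon$ for $z$ near $x$ and small $t$. The same holds for $-e$.

Let $x_1,x_2$ be near $x$, with $x_1-x_2=tu$, $t>0$, $u\in S$ and $\|u-e\|\le\epsilon$. For $q_i\in\partial f(x_i)$ we obtain

$$q_2(u)\le\frac{f(x_1)-f(x_2)}t+2(1+L)\epsilon,\qquad -q_1(u)\le\frac{f(x_2)-f(x_1)}t+2(1+L)\epsilon.$$

Adding these gives the required inequality. In case (F) the neighbourhoods do not depend on $e$. ∎

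**Lemma 1.5** *Let $f$ be 1-Lipschitz on $E$ and let $k\ge0$.*

*a) If $x\in Q(f)$, there are $\delta>0$ and a convex function $c$ with $|f-c|\le2N_k(\cdot-x)$ on $B[x;\delta]$.*

*b) If $x\in Q_s(f)$, there is $\delta>0$ such that for every $a\in B[x;\delta]$ some convex function $c$ satisfies $|f-c|\le2N_k(\cdot-a)$ on $B[a;\delta]$.*

**Proof.** Let $w$ be 2-Lipschitz, with $w(tv)\ge-2^{-k}t$ for $v\in K$ and $0\le t\le t_0$. Then

$$w(h)\ge-2N_k(h)\qquad(\|h\|\le2^{-k}t_0),\tag{1.2}$$

because for such $h$ the infimum defining $N_k(h)$ may be restricted to $t\le t_0$.

a) In case (F) this follows from the definition. In case (G) take $c=f(x)+f'(x;\cdot-x)$. The difference quotients of $f$ at $x$ converge uniformly on the compact set $K$, so (1.2) applies to $\pm(f-c)(x+\cdot)$.

b) Fix $v\in K$. By the mean value theorem and strict submonotonicity,

$$t^{-1}(f(b+tv)-f(b))-p(v)\ge-2^{-k-1}$$

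for $b$ near $x$, $p\in\partial f(b)$ and small $t>0$. In case (F) this is uniform in $v$. In case (G) it becomes uniform, with $-2^{-k}$ on the right, since the left side is 2-Lipschitz in $v$ and $K$ is compact. By (1.2) there is $\delta>0$ such that

$$f(y)\ge f(b)+p(y-b)-2N_k(y-b)\qquad(y,b\in B[x;2\delta],\ p\in\partial f(b)).$$

Put

$$c(y)=\sup\{f(b)+p(y-b)-2N_k(b-a):\ b\in B[x;2\delta],\ p\in\partial f(b)\}.$$

For $y\in B[a;\delta]$, the preceding inequality gives $c(y)\le f(y)+2N_k(y-a)$. The choice $b=y$ gives $c(y)\ge f(y)-2N_k(y-a)$. ∎

Below, $C$ denotes absolute constants which may change from line to line. The following cut-off functions come from the convolution method of Fabian, Whitfield and Zizler [7] and from a construction of Fry [8].

**Lemma 1.6** *For $k\ge0$ and $r>0$ there is a family $\varphi_{a,k,r}:E\to[0,1]$, $a\in E$, which is strictly equidifferentiable at every point and has the following properties. Each member is $(C/r)$-Lipschitz for $N_k$, equals $1$ where $N_k(\cdot-a)\le r/16$, and vanishes where $N_k(\cdot-a)\ge r$.*

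**Proof.** *Case (G).* Let $(e_i)$ be dense in $S$. Let $\xi_i$ be independent random variables, uniformly distributed on $[-s_i,s_i]$, where $s_i>0$ and $\sum s_i\le r/8$. Put

$$u=\max\{0,\min\{1,2-4N_k/r\}\},\qquad\varphi(h)=\mathbf E\,u\Big(h+\sum\xi_ie_i\Big),\qquad\varphi_{a,k,r}=\varphi(\cdot-a).$$

Only the differentiability needs proof. Integrating first in $\xi_i$, we see that the derivative of $\varphi$ in the direction $e_i$ exists everywhere and is Lipschitz. Since $\varphi$ is Lipschitz and $(e_i)$ is dense, for every $v\in E$ the quotient $t^{-1}(\varphi(y+tv)-\varphi(y))$ converges as $t\downarrow0$, uniformly in $y$. The limit is uniformly continuous in $y$, and hence linear in $v$. By compactness, all this is uniform in $v\in K$.

*Case (F).* Replacing $r$ by $2^kr$, we may assume $k=0$. If the norm is uniformly smooth, use a fixed smooth function of $\|y-a\|/r$.

If $E^*$ is separable, let $(x_i)$ be dense in $E$ and put $\rho=r/4$. Fix smooth functions $\chi_1,\chi_2:\mathbf R\to[0,1]$ such that $\chi_1=1$ on $(-\infty,2]$, $\chi_1=0$ on $[3,\infty)$, $\chi_2=0$ on $(-\infty,1/4]$ and $\chi_2=1$ on $[1/2,\infty)$. Let $\mu_i$ be a mollification of $\min$ on $\mathbf R^{i-1}$, within $1/8$ of $\min$ and 1-Lipschitz for the maximum norm. Put

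$$\phi_i(y)=\chi_1\big(\|y-x_i\|/\rho\big)\,\chi_2\Big(\mu_i\big((\|y-x_l\|/\rho)_{l<i}\big)\Big),$$

omitting the second factor for $i=1$. If $l<i$, then $\phi_i$ vanishes on $B[x_l;\rho/8]$. So the $\phi_i$ are $C^1$, $(C/r)$-Lipschitz, and form a locally finite family. Take $\varphi_{a,0,r}=\phi_i$, where $i$ is the first index with $\|a-x_i\|\le\rho$. ∎

## 2 A selection theorem for almost nested sets

For nonempty $P,P'\subset B^*$ let

$$\operatorname{ex}(P',P)=\sup_{p\in P'}\inf_{q\in P}|p-q|_K.$$

Given a sequence $(P_n)_{n\ge0}$ of such sets, put

$$D(m,n)=D(n,m)=\max\{\operatorname{ex}(P_v,P_u):\ m\le u\le v\le n\}\qquad(m\le n).$$

Thus $D(m,n)$ is small when the sets almost decrease between $m$ and $n$. The function $D$ increases with the interval $[m,n]$. Together with the triangle inequality for $\operatorname{ex}$, this shows that $D$ is a pseudometric.

The proof below adapts the iteration in Michael's selection theorem [10]. The essential feature is that the bound does not depend on $n-m$.

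**Theorem 2.1** *There are absolute constants $\gamma_j>0$, $j\ge0$, with the following property. For every sequence of nonempty, convex, $w^*$-compact sets $P_n\subset B^*$ one can choose $p_n\in P_n$ so that, for all $j,m,n$,*

$$D(m,n)\le\gamma_j\quad\Longrightarrow\quad|p_m-p_n|_K\le2^{-j}.$$

**Proof.** It suffices to treat finite sequences, because the conclusion passes to $w^*$-cluster points. Distances in $B^*$ refer to $|\cdot|_K$. Put $L_0=1$ and $L_{l+1}=36\cdot2^{l+1}L_l$. We construct mappings $n\mapsto q_n^l\in B^*$, $L_l$-Lipschitz for $D$, such that

$$\operatorname{dist}(q_n^l,P_n)\le2^{-l},\qquad|q_n^{l+1}-q_n^l|_K\le2^{1-l}.$$

Start with $q^0=0$. Suppose that $q^l$ is given, and put $\eta=2^{-l-1}/(3L_l)$.

Split the indices into consecutive intervals $J_1,J_2,\dots$, taking each in turn as long as possible subject to having $D$-diameter at most $\eta$. Points of $J_i$ and $J_{i'}$ with $i'\ge i+2$ are more than $\eta$ apart. Put

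$$w_i(n)=\max\{0,\eta-D(n,J_i)\},\qquad\lambda_i=w_i\Big/\sum_{i'}w_{i'}.$$

At each $n$ at most three of the $w_i$ are positive, and their sum is at least $\eta$. Consequently

$$\sum_i|\lambda_i(m)-\lambda_i(n)|\le12D(m,n)/\eta=L_{l+1}D(m,n).$$

The set $I_i=\{w_i>0\}$ has diameter at most $3\eta$. Let $n_i$ be its **largest** element, and choose $z_i\in P_{n_i}$ with $|z_i-q^l_{n_i}|_K\le2^{-l}$. For $n\in I_i$ we have $n\le n_i$, so

$$\operatorname{dist}(z_i,P_n)\le3\eta\le2^{-l-1},\qquad|z_i-q_n^l|_K\le2^{-l}+3\eta L_l\le2^{1-l}.$$

By convexity, $q_n^{l+1}=\sum_i\lambda_i(n)z_i$ has the required properties.

The limits $p_n=\lim_lq_n^l$ belong to $P_n$, and $|p_m-p_n|_K\le L_lD(m,n)+2^{3-l}$ for every $l$. Take $\gamma_j=2^{-j-1}/L_{j+4}$. ∎

## 3 Equidifferentiable minorants

Throughout this section $f:E\to[-1,1]$ is 1-Lipschitz and $r_n=64^{-n}$.

**Definition 3.1** *A ladder at $a\in E$ is a sequence of integers $k_n\ge0$ and functionals $p_n\in B^*$, $n\ge0$, such that*

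*(L1) $k_0=0$, and $k_n\le k_{n-1}+1$ for $n\ge1$;*

*(L2) $f(a+h)\ge f(a)+p_n(h)-13r_n$ whenever $N_{k_n}(h)\le r_n$;*

*(L3) $|p_n-p_{n-1}|_K\le2^{1-k_n}$ for $n\ge1$.*

*For integers $j,m\ge0$ and a real number $d\ge0$, the ladder is $(j,m,d)$-steady if*

$$k_n\ge j\quad\text{and}\quad|p_n-p_m|_K\le2^{-j}\qquad\text{for all }n\ge m\text{ with }2r_n\ge d.$$

Given a ladder at $a$, put

$$W_n=\{y:N_{k_n}(y-a)\le r_n\},\qquad\varphi_n=\varphi_{a,k_n,r_n},\qquad\ell_n(y)=f(a)+p_n(y-a)-14r_n,$$

and let $\ell_{-1}=-2$, $p_{-1}=0$. By (L1),

$$B[a;r_n]\subset W_n\subset B[a;32^{-n}],\qquad W_{n+1}\subset\{y:N_{k_n}(y-a)\le r_n/32\}.$$

In particular $\varphi_n=1$ on a neighbourhood of $W_{n+1}$. Define

$$g_a=\ell_{-1}+\sum_{n\ge0}\varphi_n\,(\ell_n-\ell_{n-1}).\tag{3.1}$$

**Lemma 3.2** *The function $g_a$ has the following properties.*

*a) $|g_a|\le C$, $g_a$ is $C$-Lipschitz, $g_a\le f$ and $g_a(a)=f(a)$. Moreover, $g_a(y)\le f(y)-r_n$ if $\|y-a\|>32^{-n}$.*

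*b) $|g_a-\ell_{n-1}|\le Cr_n$ on $W_n$.*

*c) At every $y\in W_n\setminus W_{n+1}$, $g_a$ is Gateaux differentiable and $|g_a'(y)-p_n|_K\le C2^{-k_n}$.*

**Proof.** By (L3) and (1.1), $|p_n-p_{n-1}|\le2N_{k_n}$. Hence $|\ell_n-\ell_{n-1}|\le Cr_n$ on $W_n$. The series therefore converges uniformly to a bounded continuous function, b) holds, and $g_a(a)=\lim\ell_n(a)=f(a)$.

Outside $W_0$ we have $g_a=-2\le f-1$. Near a point $y\in W_n\setminus W_{n+1}$,

$$g_a=\varphi_n\ell_n+(1-\varphi_n)\ell_{n-1}.$$

Thus (L2) gives $g_a(y)\le f(y)-r_n$. Also

$$g_a'(y)-p_n=(\varphi_n(y)-1)(p_n-p_{n-1})+(\ell_n-\ell_{n-1})(y)\,\varphi_n'(y),$$

and this functional is bounded by $CN_{k_n}$. By (1.1) we obtain c) and $\|g_a'(y)\|\le C$. Since $g_a$ is continuous at $a$, it is $C$-Lipschitz on $E$. ∎

**Lemma 3.3** *Let the ladder at $a$ be $(j,m,d)$-steady and let $k\ge j$. If $y\in B[a;r_m/2]$ and $N_k(y-a)\ge d$, then*

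$$|g_a(y+tv)-g_a(y)-tp_m(v)|\le C2^{-j}t\qquad(v\in K,\ 0\le t\le r_m/2).$$

**Proof.** The segment $[y,y+tv]$ lies in $W_m$. If $d=0$, Lemma 3.2 c) gives $|g_a'-p_m|_K\le C2^{-j}$ on $W_m\setminus\{a\}$, which suffices.

Let $d>0$ and let $\nu$ be the least index with $2r_\nu<d$. Since $d\le r_m/2$, we have $\nu>m$. Consider the closed convex set

$$Z=\{z\in W_\nu:\ N_k(z-a)\le r_\nu\},$$

which contains $a$. We claim that

$$|g_a'(z)-p_m|_K\le C2^{-j}\qquad(z\in W_m\setminus Z).\tag{3.2}$$

Let $z\in W_n\setminus W_{n+1}$. If $n<\nu$, the claim follows from steadiness and Lemma 3.2 c). If $n\ge\nu$, then for $\nu\le i\le n$,

$$N_{k_i}(z-a)\le r_i\le r_\nu<N_k(z-a).$$

This forces $k_i>k$. It then gives $r_\nu<2^{k_i-k}r_i$, that is, $2^{-k_i}<2^{-k}64^{\nu-i}$. Summing (L3), we get $|p_n-p_{\nu-1}|_K\le4\cdot2^{-k}$. Since $|p_{\nu-1}-p_m|_K\le2^{-j}$ and $k_n>j$, (3.2) follows again from Lemma 3.2 c).

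If the segment misses $Z$, (3.2) finishes the proof. Otherwise it meets $Z$ in a subsegment $[y+t_1v,y+t_2v]$, and (3.2) controls the two remaining pieces. We have

$$2r_\nu<d\le N_k(y-a)\le r_\nu+2^{-k}t_1,$$

so $r_\nu\le2^{-k}t$. By Lemma 3.2 b), the increment of $g_a$ over the subsegment differs from $(t_2-t_1)p_{\nu-1}(v)$ by at most $Cr_\nu\le C2^{-j}t$. Replacing $p_{\nu-1}$ by $p_m$ costs at most $2^{-j}t$. ∎

**Proposition 3.4** *Let a ladder be given at every $a\in E$, and let $x\in E$. Suppose that for every $j$ there are $k\ge j$, $m$ and $\delta>0$ such that the ladder at each $a\in B[x;\delta]$ is $(j,m,N_k(x-a))$-steady. Then $(g_a)_{a\in E}$ is equidifferentiable at $x$. If these ladders are $(j,m,0)$-steady, the family is strictly equidifferentiable at $x$.*

**Proof.** Fix $j$ and put $\rho=\min\{\delta,r_m/4\}$. For $a\in B[x;\rho]$, Lemma 3.3 gives the inequality of Lemma 1.3 with $q_a=p_m$ and $\epsilon=C2^{-j}$. It does so for $y=x$ in the first case, and for all $y\in B[x;\rho]$ in the second.

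Now let $\|a-x\|>\rho$. On $B[x;\rho/2]$, only the terms of (3.1) with $32^{-n}>\rho/2$ can be nonzero. For each of these finitely many $n$, the integer $k_n$ lies in $\{0,\dots,n\}$. Moreover, $g_a=-2$ on this ball if $\|a-x\|>2$. By Lemma 1.6, the subfamily with $\|a-x\|>\rho$ is strictly equidifferentiable at $x$, so for it we take $q_a=g_a'(x)$. Lemma 1.3 now applies. ∎

It remains to find ladders which are steady wherever $f$ is close to a convex function.

**Proposition 3.5** *One can choose a ladder at every $a\in E$ so that the following holds. For every $j$ there is $k\ge j$, and for every $\delta>0$ there is $m=m(j,\delta)$, such that the ladder at $a$ is $(j,m,d)$-steady whenever some convex function $c$ satisfies*

$$|f-c|\le2d+2N_k(\cdot-a)\quad\text{on }B[a;\delta].\tag{3.3}$$

**Proof.** Fix $a$ and put $F=f(a+\cdot)-f(a)$.

*Construction.* Let $\kappa_n$ be the largest $k\in\{0,\dots,n\}$ for which $F$ is uniformly within $6r_n$ of a convex function on $\{N_k\le r_n\}$. The value $k=0$ is always admissible. Put $V_n=\{N_{\kappa_n}\le r_n\}$, and let $\tilde c$ be such a convex function on $V_n$. Then

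$$c_n(h)=\inf_{z\in V_n}\big(\tilde c(z)+\|h-z\|\big)$$

is convex and 1-Lipschitz on $E$. Since $F$ is 1-Lipschitz, we still have $|F-c_n|\le6r_n$ on $V_n$. The sets

$$P_n=\{p\in B^*:\ p\le F+13r_n\text{ on }V_n\}$$

are convex and $w^*$-compact. They are nonempty, since $\partial c_n(0)\subset P_n$.

Choose $p_n\in P_n$ by Theorem 2.1. Put $k_0=0$. For $n\ge1$, let $k_n$ be the largest nonnegative integer which does not exceed $\min\{\kappa_n,k_{n-1}+1\}$ and satisfies (L3). This defines a ladder.

*Steadiness.* Given $j$, take $k\ge j$ with $38\cdot2^{-k}\le\gamma_j$. Given $\delta$, take $m_0\ge k$ with $32^{-m_0}\le\delta$, and put $m=m_0+j$. Assume (3.3), and consider the interval of integers

$$J=\{n\ge m_0:\ 2r_n\ge d\}.$$

For $n\in J$, both $V_n$ and $\{N_k\le r_n\}$ lie in $\delta B$. Hence (3.3) gives $\kappa_n\ge k$. We show that

$$\operatorname{ex}(P_{n'},P_n)\le38\cdot2^{-k}\qquad(n,n'\in J,\ n<n').\tag{3.4}$$

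Let $p\in P_{n'}$ and $r=r_{n'}$. Then $p\le F+13r$ on $\{N_k\le r\}$. By (3.3), $F$ is within $4r+2N_k$ of a convex function on $\delta B$. If $h\in V_n$ and $N_k(h)>r$, put $\lambda=r/N_k(h)$. Comparing with this convex function at $0$, $\lambda h$ and $h$, we get

$$F(\lambda h)\le\lambda F(h)+6r+\lambda\big(4r+2N_k(h)\big)+4(1-\lambda)r=\lambda F(h)+12r.$$

Therefore $p(h)\le F(h)+25N_k(h)$. Since $13r\le r_n$, we conclude that $p\le F+25N_k+r_n$ on all of $V_n$.

The convex function $\Phi=c_n-p$ thus satisfies

$$\Phi\ge-25N_k-7r_n\ \text{ on }V_n,\qquad\Phi(0)\le6r_n.$$

If $h$ is on the boundary of $V_n$, then $r_n=N_{\kappa_n}(h)\le N_k(h)$. For $s\ge1$, convexity gives

$$\Phi(sh)\ge s\Phi(h)-(s-1)\Phi(0)\ge-25sN_k(h)-13sr_n\ge-38N_k(sh).$$

Consequently $p-38N_k-7r_n\le c_n$ on $E$. The left side is continuous and concave, so the Hahn–Banach theorem yields $q\in E^*$ and $\beta\in\mathbf R$ with

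$$p-38N_k-7r_n\le q+\beta\le c_n\quad\text{on }E.$$

The right inequality gives $\|q\|\le1$. The left one gives $\beta\ge-7r_n$ and $|p-q|\le38N_k$. On $V_n$ we have $q\le c_n+7r_n\le F+13r_n$, so $q\in P_n$. By (1.1), this proves (3.4).

Theorem 2.1 now gives $|p_n-p_{n'}|_K\le2^{-j}$ for all $n,n'\in J$. It follows that $k_n\ge\min\{j,k_{n-1}+1\}$ for $n\in J$, $n>m_0$. Hence $k_n\ge j$ for $n\in J$, $n\ge m$, and the ladder is $(j,m,d)$-steady. ∎

## 4 Representation of quasidifferentiable functions

**Proposition 4.1** *In either setting, let $f$ be locally Lipschitz on an open set $U\subset E$. There is a pointwise bounded, locally equi-Lipschitz family $(g_a)_{a\in U}$ on $U$ with $g_a\le f$ and $g_a(a)=f(a)$, which is equidifferentiable on $Q(f)$ and strictly equidifferentiable on $Q_s(f)$.*

**Proof.** First let $f:E\to[-1,1]$ be 1-Lipschitz, and use the ladders of Proposition 3.5.

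If $x\in Q(f)$, Lemma 1.5 a) and the triangle inequality give, for every $k$, a number $\delta>0$ such that (3.3) holds for all $a\in B[x;\delta]$ with $d=N_k(x-a)$. If $x\in Q_s(f)$, Lemma 1.5 b) gives (3.3) with $d=0$. Lemma 3.2 and Proposition 3.4 prove the assertion in this case. By scaling, it holds for every bounded Lipschitz function on $E$.

In general, take a locally finite partition of unity $(\psi_i)$ on $U$, consisting of locally Lipschitz, strictly $K$-differentiable functions. We require the support of $\psi_i$ to lie in an open ball $U_i\subset U$ on which $f$ is Lipschitz. If $E$ is separable, such a partition is given by

$$\psi_i=\phi_i\prod_{l<i}(1-\phi_l),$$

where the $\phi_i$ are functions from Lemma 1.6 with small supports, and the interiors of the sets $\{\phi_i=1\}$ cover $U$. If $E$ is superreflexive, we use the existence of $C^1$ partitions of unity in reflexive spaces (Toruńczyk [16]).

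Extend $f|_{U_i}$ to a bounded Lipschitz function $f_i$ on $E$, and let $(g_a^i)$ be the family constructed for $f_i$. Put

$$g_a=\sum_i\psi_i\,g_a^i\qquad(a\in U).\tag{4.1}$$

Near any $x\in U$ only finitely many indices matter, and for each of them $f_i=f$ near $x$. All the required properties follow. ∎

**Theorem 4.2** *Let $E$ be a separable Banach space, and let $f$ be locally Lipschitz on an open set $U\subset E$. There is a locally Lipschitz mapping $G:U\to C[0,1]$, $G(x)=g(x,\cdot)$, such that*

$$f(x)=\max_{0\le\alpha\le1}g(x,\alpha)\qquad(x\in U)$$

*and, for every $x\in U$:*

*a) $G$ is Gateaux differentiable at $x$ iff $f$ is quasidifferentiable at $x$;*

*b) $G$ is strictly Gateaux differentiable at $x$ iff $\partial f$ is strictly submonotone at $x$.*

**Proof.** Apply Proposition 4.1 in setting (G), and put $G_0(x)=(g_a(x))_a\in\ell_\infty(U)$.

Let $A$ be the pointwise closure of $\{g_a:a\in U\}$. It is compact. It is also metrizable, because the family is equicontinuous and $U$ is separable. Let $\pi$ be a continuous mapping of the Cantor set onto $A$. Put $g(x,\alpha)=\pi(\alpha)(x)$ for $\alpha$ in the Cantor set, and extend $g(x,\cdot)$ affinely over the complementary intervals.

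Then $G(x)\in C[0,1]$ and $\max G(x)=f(x)$. For every finite linear combination,

$$\Big\|\sum t_iG(x_i)\Big\|=\Big\|\sum t_iG_0(x_i)\Big\|.$$

So $G$ is the composition of $G_0$ with a linear isometry defined on the closed span of $G_0(U)$. It therefore has the Lipschitz and differentiability properties of $G_0$. The reverse implications are Proposition 1.4. ∎

**Corollary 4.3** *Let $f$ be locally Lipschitz on an open subset $U$ of a separable Banach space.*

*a) $f$ is quasidifferentiable on $U$ iff $f=\max G$ for a locally Lipschitz, everywhere Gateaux differentiable mapping $G:U\to C[0,1]$.*

*b) $\partial f$ is strictly submonotone on $U$ iff such a $G$ can be chosen so that the derivative $g_x'(x,\alpha)$ is continuous from $U\times[0,1]$ into $(E^*,w^*)$.*

**Proof.** Part a) is contained in Theorem 4.2 and Proposition 1.4. For b), note that an everywhere Gateaux differentiable, locally Lipschitz $G$ is everywhere strictly Gateaux differentiable iff $x\mapsto G'(x)h$ is continuous for each $h$. This follows from the mean value inequality. Since $[0,1]$ is compact, the latter condition is the stated joint continuity. ∎

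Thus the locally Lipschitz quasidifferentiable functions on separable spaces all come from one convex function, the maximum on $C[0,1]$, by everywhere differentiable substitutions. In $\mathbf R^n$, part b) is Spingarn's theorem.

**Theorem 4.4** *Let $E$ have a separable dual or be superreflexive, and let $f$ be locally Lipschitz on an open set $U\subset E$. There is a locally Lipschitz mapping $G:U\to\ell_\infty(U)$ with $f=\max G$ such that, for every $x\in U$:*

*a) $G$ is Fréchet differentiable at $x$ iff $f$ is convex to first order at $x$;*

*b) $G$ is strictly Fréchet differentiable at $x$ iff $\partial f$ is strictly submonotone in norm at $x$.*

**Proof.** Apply Propositions 4.1 and 1.4 in setting (F). ∎

Zajíček's theorem ([17]; [9], Theorem 5.1) concerns infima of equi-Lipschitz families that are equidifferentiable in the Fréchet sense. In the spaces of Theorem 4.4, these are locally the Lipschitz functions whose negatives are convex to first order at every point.

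Separability cannot be omitted from Theorem 4.2 b), even if arbitrary index sets are allowed.

**Example 4.5** *On $H=\ell_2(\omega_1)$ there is a Lipschitz function $f$ with everywhere strictly submonotone subdifferential which is not, near $0$, of the form $\sup G$ for any mapping $G$ into a space $\ell_\infty(I)$ that is strictly Gateaux differentiable at $0$.*

**Proof.** Let $(e_\beta)_{\beta<\omega_1}$ be the canonical basis. For each $\gamma<\omega_1$ choose an injection $\beta\mapsto n(\beta,\gamma)$ of $\{\beta:\beta<\gamma\}$ into $\mathbf N$. For $\beta<\gamma$ put

$$u=(e_\beta+e_\gamma)/\sqrt2,\qquad s_u=2^{-n(\beta,\gamma)},\qquad B_u=B[s_uu;s_u/20].$$

The vectors $\pm u$ form a 1-separated set, and $\big\|x/\|x\|-u\big\|\le1/10$ on $B_u$. So the balls $B_u$ are disjoint and locally finite in $H\setminus\{0\}$.

Let $b$ be a smooth function supported in $B[0;1/20]$, with $b(0)=1$ and bounded first and second derivatives. Choose $c>0$ with $c\sup\|b''\|\le1/25$, and put

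$$f(x)=\|x\|+c\sum_us_u\,b(x/s_u-u).$$

This function is Lipschitz, and it is $C^2$ off the origin. So strict submonotonicity needs checking only at $0$.

Fix $e\in S$. At most one $u$ lies at distance less than $1/2$ from $\{e,-e\}$. Choose $\delta>0$ so that $B[0;\delta]$ misses the corresponding ball $B_u$, if there is one. Let $v\in S$ and $\|v-e\|\le1/10$. On every other $B_u$ we have $\big\|x/\|x\|\pm v\big\|\ge3/10$. There the second derivative of the norm in the direction $v$ satisfies

$$\frac{1-\langle v,x/\|x\|\rangle^2}{\|x\|}\ge\frac1{25s_u}.$$

The line $\mathbf Rv$ misses these balls. Hence $f$ is convex on every segment in $B[0;\delta]$ parallel to $v$. It follows that $f^0(z;\pm v)\le t^{-1}(f(z\pm tv)-f(z))$ for $z$ and $z\pm tv$ interior to this ball, $t>0$. Thus $(q_1-q_2)(x_1-x_2)\ge0$ whenever $x_1,x_2$ are interior to the ball, $q_i\in\partial f(x_i)$ and $x_1-x_2$ is parallel to $v$.

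Suppose that $G$ exists, and put $\epsilon=c/5$. For each $\beta$ there is $m_\beta$ such that $f=\sup G$ on $B[0;2^{2-m_\beta}]$ and

$$\|G(y+te_\beta)-G(y)-tG'(0)e_\beta\|\le\epsilon t\qquad(\|y\|\le2^{1-m_\beta},\ 0\le t\le2^{1-m_\beta}).$$

Some value $m$ is taken on an uncountable set of indices. Choose $\gamma$ in this set with infinitely many predecessors in it, and then such a predecessor $\beta$ with $n(\beta,\gamma)\ge m$. For the corresponding $u$ and $s=s_u$,

$$\|G(tu)-G(0)-tG'(0)u\|\le2\epsilon t\qquad(0\le t\le2s).$$

So $t\mapsto f(tu)$ is within $2\epsilon t$ of a convex function on $[0,2s]$. This gives

$$s+cs=f(su)\le\tfrac12\big(f(0)+f(2su)\big)+4\epsilon s=s+4\epsilon s,$$

a contradiction. ∎

We do not know whether Corollary 4.3 a), with $\ell_\infty(I)$ in place of $C[0,1]$, holds in nonseparable spaces.

## 5 Functions with submonotone subdifferentials

Spingarn [15] showed that in finite dimensions $\partial f$ is submonotone iff $f$ is semismooth and Clarke regular. This class lies between the two classes of Corollary 4.3, and so does its representation. For $f=\max G$ with $G(x)=g(x,\cdot)$, call $\alpha$ *active* at $x$ if $g(x,\alpha)=f(x)$. The set of all such pairs $(x,\alpha)$ is the *contact set*.

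**Theorem 5.1** *Let $f$ be locally Lipschitz on an open subset $U$ of a finite-dimensional space. Then $\partial f$ is submonotone at every point of $U$ iff $f=\max G$ for a locally Lipschitz, everywhere differentiable mapping $G:U\to C[0,1]$ such that the restriction of $g_x'$ to the contact set is continuous.*

**Proof.** For differentiable $G$, the derivative $g_x'(x,\cdot)$ is continuous on $[0,1]$. By compactness, continuity on the contact set is therefore equivalent to

$$\lim_{y\to x}\ \sup\{\|g_x'(y,\alpha)-g_x'(x,\alpha)\|:\ \alpha\text{ active at }y\}=0\qquad(x\in U).\tag{5.1}$$

*Sufficiency.* Where $f$ is differentiable, its derivative equals every active derivative. Clarke's formula for $\partial f$ as the convex hull of limits of gradients ([1], Theorem 2.5.1) then shows that $\partial f(y)$ lies in the convex hull of the active derivatives at $y$.

Let $\alpha$ be active at $x$ and $\beta$ active at $y$. Up to errors $o(\|y-x\|)$, uniform in $\alpha$ and $\beta$, (5.1) gives

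$$g_x'(x,\alpha)(y-x)\le f(y)-f(x)\le g(y,\beta)-g(x,\beta)=g_x'(y,\beta)(y-x).$$

Passing to convex hulls proves submonotonicity.

*Necessity.* We use setting (F). First let $f$ be as in Section 3. Choose $p_a\in\partial f(a)$, and form the ladder at $a$ with $p_n=p_a$ for all $n$. Here $k_0=0$, and $k_n$ is the largest integer not exceeding $k_{n-1}+1$ for which (L2) holds. The value $0$ is always admissible.

Let $\partial f$ be submonotone at $x$. Put $\sigma=f^0(x;\cdot)$ and $\epsilon=2^{-j}$. By compactness of $S$ and upper semicontinuity of $\partial f$, for $y$ near $x$ and $q\in\partial f(y)$ we have

$$q(y-x)\ge\sigma(y-x)-\epsilon\|y-x\|,\qquad q\le\sigma+\epsilon\|\cdot\|.$$

The mean value theorem gives $|f(y)-f(x)-\sigma(y-x)|\le\epsilon\|y-x\|$. For $a$ and $y$ near $x$, writing $y-a=(y-x)-(a-x)$, we obtain

$$p_a(y-a)\le f(y)-f(a)+2N_j(y-a)+4N_j(a-x).$$

Hence there is $m_0$ such that, for all $a$ near $x$, (L2) holds with $j$ in place of $k_n$ whenever $n\ge m_0$ and $2r_n\ge N_j(a-x)$. These ladders are therefore $(j,m_0+j,N_j(x-a))$-steady.

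By Proposition 3.4, the family $(g_a)$ is equidifferentiable at $x$. By Lemma 3.3, $\|g_a'(x)-p_a\|\le C2^{-j}$ for $a$ near $x$. In particular $g_x'(x)=p_x$. If $\partial f$ is submonotone at all points near $x$, it follows that

$$\|g_a'(a)-g_a'(x)\|\to0\quad\text{as }a\to x.\tag{5.2}$$

For the given $f$ on $U$, combine these families by (4.1). The resulting family is equidifferentiable on $U$, and the product rule preserves (5.2). By Lemma 3.2 a), it also satisfies

$$\sup\{g_a(y):\|a-y\|\ge\rho\}<f(y)\qquad(y\in U,\ \rho>0).\tag{5.3}$$

Form $A$ and $G$ as in the proof of Theorem 4.2. Let $u\in A$ and $u(y)=f(y)$. Write $u=\lim g_{a_l}$. By (5.3), $a_l\to y$. By equidifferentiability, $g_{a_l}'\to u'$ pointwise. Applying (5.2) at $y$, we get

$$\|u'(y)-u'(x)\|\le\limsup_l\|g_{a_l}'(a_l)-g_{a_l}'(x)\|.$$

By (5.2) at $x$, the right side tends to $0$ as $y\to x$, uniformly in such $u$. Finally, if a point in a complementary interval of the Cantor set is active at $y$, then both endpoints of that interval are active at $y$. This proves (5.1). ∎

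**Example 5.2** *On $\ell_2$ there is a Lipschitz function $f$ with everywhere submonotone subdifferential which has no representation $f=\max G$ near $0$ with $G$ a Lipschitz, Gateaux differentiable mapping into $C[0,1]$ and $g_x'$ weakly continuous on the contact set.*

**Proof.** Let $e_0,e_1,\dots$ be the canonical basis and write $x_0=\langle x,e_0\rangle$. Let $(\theta_n)_{n\ge1}$ list the numbers $2^{-i}$, $i\ge2$, each infinitely often. Put

$$t_n=4^{-n},\qquad a_n=t_n(e_0+\theta_n^2e_n),\qquad\rho_n=\frac{t_n}{4n},\qquad\mu_n=\frac{\rho_n}n.$$

The balls $B[a_n;\rho_n]$ are disjoint, lie in $\{x_0>0\}$ and accumulate only at $0$. Take a Lipschitz $C^1$ function $\chi:\ell_2\to[0,1]$, supported in $B$ and equal to $1$ near $0$. Define

$$f(x)=|x_0|-\sum_n\theta_n\mu_n\,\chi\Big(\frac{x-a_n}{\rho_n}\Big)\arctan\frac{x_0-t_n}{\mu_n}.$$

On the $n$-th ball,

$$\nabla f(x)=(1-\tau\theta_n)e_0+O(1/n),\qquad\tau=\tau(x)\in[0,1].$$

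Thus $f$ is Lipschitz and $\partial f(0)\subset[-1,1]e_0$. Near every other point $f$ is convex or $C^1$, so only submonotonicity at $0$ needs checking.

At points $y\ne0$ outside the balls, $\partial f(y)$ is the subdifferential of the convex function $|x_0|$, and the required inequality holds. Suppose that points $y$ of the balls tend to $0$ with $y/\|y\|$ convergent. Since $y/t_n=e_0+\theta_n^2e_n+O(1/n)$, the corresponding $\theta_n$ tend to $0$. Then both $y/\|y\|$ and $\nabla f(y)$ tend to $e_0$, and the inequality holds in the limit. So $\partial f$ is submonotone at $0$.

Suppose that $G$ exists and is $L$-Lipschitz. Fix $\theta=2^{-i}<1/L$ with $i\ge2$, and consider the indices $n$ with $\theta_n=\theta$. Choose $\alpha_n$ active at $a_n$. Passing to a subsequence, we may assume $\alpha_n\to\alpha$. We have

$$g_x'(a_n,\alpha_n)=\nabla f(a_n)=(1-\theta)e_0,$$

so $g_x'(0,\alpha)(e_0)=1-\theta$. Since $g(0,\alpha_n)\le0$ and $G$ is Gateaux differentiable at $0$,

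$$t_n=g(a_n,\alpha_n)\le g(t_ne_0,\alpha_n)+L\theta^2t_n\le(1-\theta+L\theta^2)t_n+o(t_n).$$

This contradicts $L\theta<1$. ∎

## References

[1] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[2] A. Daniilidis, P. Georgiev, 'Approximate convexity and submonotonicity', *J. Math. Anal. Appl.* 291 (2004), pp 292–301.

[3] J.M. Danskin, 'The theory of max-min, with applications', *SIAM J. Appl. Math.* 14 (1966), pp 641–664.

[4] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[5] J. Duda, L. Zajíček, 'Semiconvex functions: representations as suprema of smooth functions and extensions', *J. Convex Anal.* 16 (2009), pp 239–260.

[6] I. Ekeland, G. Lebourg, 'Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces', *Trans. Amer. Math. Soc.* 224 (1976), pp 193–216.

[7] M. Fabian, J.H.M. Whitfield, V. Zizler, 'Norms with locally Lipschitzian derivatives', *Israel J. Math.* 44 (1983), pp 262–276.

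[8] R. Fry, 'Approximation by functions with bounded derivative on Banach spaces', *Bull. Austral. Math. Soc.* 69 (2004), pp 125–131.

[9] P.Gr. Georgiev, 'Submonotone mappings in Banach spaces and applications', Preprint No 11, Institute of Mathematics, Bulgarian Academy of Sciences, 1993; see also *Set-Valued Anal.* 5 (1997), pp 1–35. Theorem numbers refer to the preprint.

[10] E. Michael, 'Continuous selections. I', *Ann. of Math.* 63 (1956), pp 361–382.

[11] H.V. Ngai, D.T. Luc, M. Théra, 'Approximate convex functions', *J. Nonlinear Convex Anal.* 1 (2000), pp 155–176.

[12] H.V. Ngai, J.-P. Penot, 'Approximately convex functions and approximately monotonic operators', *Nonlinear Anal.* 66 (2007), pp 547–564.

[13] B.N. Pshenichnyi, *Necessary Conditions for an Extremum*, Marcel Dekker, New York, 1971.

[14] R.T. Rockafellar, 'Favorable classes of Lipschitz-continuous functions in subgradient optimization', in *Progress in Nondifferentiable Optimization*, IIASA, Laxenburg, 1982, pp 125–143.

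[15] J.E. Spingarn, 'Submonotone subdifferentials of Lipschitz functions', *Trans. Amer. Math. Soc.* 264 (1981), pp 77–89.

[16] H. Toruńczyk, 'Smooth partitions of unity on some non-separable Banach spaces', *Studia Math.* 46 (1973), pp 43–51.

[17] L. Zajíček, 'A generalization of an Ekeland–Lebourg theorem and the differentiability of distance functions', *Rend. Circ. Mat. Palermo (2)* Suppl. 3 (1984), pp 403–410.
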